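# Adaptive Weights Make the LASSO Quantile Path Tractable on Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the whole tuning path of LASSO-type quantile estimators when the design is fixed and only the response is random. With fixed weights, noise does not simplify the path. There are orthonormal designs on which, with probability tending to one, it visits $2^{(p-2)/3}$ well-separated models, and tuning is NP-hard even up to a constant gap. Adaptive weights remove this obstruction. For the adaptive group penalty and for the adaptive fusion penalty, on every full-rank design, the path is Hölder continuous in the constraint level with a constant of polynomial size. A grid of polynomial size therefore approximates all of it. When both penalties are present, the same holds after a negligible random perturbation of the weights, and for ungrouped variables the number of models on the path is then polynomial.

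**Keywords:** quantile regression; adaptive fused LASSO; group selection; regularization path; smoothed complexity.

## 1 Introduction

A penalized quantile estimator is used through its tuning path. One varies the tuning parameter, records which groups of variables vanish or merge, and chooses among the resulting fits. This presupposes that the path can be explored, and in practice a grid is used. We ask when that is justified.

The adaptive LASSO of Zou (2006) was studied for quantile regression by Wu and Liu (2009). For grouped variables, Ciuperca (2016a) penalized the norms of the groups, and Ciuperca, Maciak and Wahl (2019) the norms of successive differences. Our starting point is Ciuperca (2016b), who combined the two penalties and left the computation of the estimator open (Remark 4.2 there). Each single fit is a convex program; see Kou et al. (2026) for a recent solver for a related penalty. Li and Zhu (2008) gave an exact path algorithm for the plain LASSO quantile estimator.

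For least squares, the LASSO path can have exponentially many pieces on ill-conditioned designs (Mairal and Yu, 2012). It has polynomially many once the *design* is randomly perturbed (Li and Singer, 2018). The weighted scalar fused LASSO with identity design has $O(p^2)$ pieces (Bento et al., 2018). Sharma (2026) proved weak NP-hardness of exact tuning by validation, without a fixed additive gap. Paths can be approximated cheaply in objective value (Giesen et al., 2012). But the check loss has no curvature, so this does not control the coefficients.

We prove a separation between fixed and adaptive weights. For fixed weights, the quantile path can be intractable in a correctly specified model with orthonormal design, where the least squares path is just soft thresholding. For adaptive weights, the path is regular on every design.

The reason is that, given its residuals, the pilot estimator has a smooth distribution, as observed by Pitman (1939). The weights thus carry the kind of random perturbation that smoothed analysis introduces artificially (Kelner and Spielman, 2006; Bach et al., 2025). This perturbation is not independent of the data, since moving the pilot also moves the loss relative to the kinks of the penalty. Handling that dependence is the main step.

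Section 2 defines the path. Section 3 treats fixed weights and Section 4 adaptive weights. Section 5 contains the proofs.

## 2 Model, notations and assumptions

Consider the model
$$Y_i=X_i^t\beta^0+\varepsilon_i,\qquad i=1,\dots,n,$$
with parameter $\beta=(\beta_1,\dots,\beta_p)$, $\beta_j\in\mathbb R^d$. The deterministic matrix $X$ has rows $X_i^t$. For a fixed $\tau\in(0,1)$, put
$$\rho_\tau(u)=u(\tau-1_{u<0}),\qquad G_n(\beta)=\sum_{i=1}^n\rho_\tau(Y_i-X_i^t\beta).$$
The pilot $\tilde\beta$ is the lexicographically smallest minimizer of $G_n$. It is equivariant: replacing $Y$ by $Y+Xh$ replaces $\tilde\beta$ by $\tilde\beta+h$.

The penalized estimators minimize
$$Q_\mu=G_n+\mu P,\qquad P(\beta)=\sum_{k=1}^m w_k\|A_k\beta\|,\qquad w_k=\kappa_k\|A_k\tilde\beta\|^{-\gamma}e^{\delta\xi_k}.\tag{2.1}$$
Here $\kappa_k>0$, $\gamma\ge0$ and $0\le\delta\le1$ are constants. The $\xi_k$ are independent standard Gaussian variables, independent of $Y$. The usual estimators have $\delta=0$. We consider three families of maps $A_k$:

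- the *group family*, $A_k\beta=\beta_k$;
- the *fused family*, $A_k\beta=\beta_{k+1}-\beta_k$;
- the *full family*, their union, which gives the estimator of Ciuperca (2016b) with a fixed ratio between its two tuning parameters.

For the first two families there are $0$–$1$ matrices $T_k$ with $A_lT_k=1_{l=k}I_d$. The vector $T_kh$ equals $h$ in group $k$, respectively in all groups after $k$, and is zero elsewhere.

Since the minimizer of $Q_\mu$ can jump with $\mu$, we index the path by the constraint level. For $s\in[0,1]$, let $\hat\beta(s)$ minimize $G_n$ on $\{P\le sP(\tilde\beta)\}$. If there are several minimizers, take the one nearest to $\tilde\beta$.

Fix $0<\mu_-<\mu_+$ and put $\Lambda=\log(\mu_+/\mu_-)$. Let $\mathcal S$ be the open interval of those $s$ for which every minimizer of $Q_{\mu_-}$ has $P>sP(\tilde\beta)$ and every minimizer of $Q_{\mu_+}$ has $P<sP(\tilde\beta)$. The *path* is $\{\hat\beta(s):s\in\mathcal S\}$.

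The value of $P$ at a minimizer of $Q_\mu$ is nonincreasing in $\mu$. By Lagrange duality, $\beta$ therefore lies on the path if and only if:

**(a)** it minimizes $Q_\mu$ for some $\mu\in(\mu_-,\mu_+)$, but minimizes neither $Q_{\mu_-}$ nor $Q_{\mu_+}$;

**(b)** it is nearest to $\tilde\beta$ among the minimizers of this $Q_\mu$ with the same value of $P$.

So, apart from the two end fits and the resolution of ties, the path contains all the estimates with $\mu\in[\mu_-,\mu_+]$.

Section 4 uses the following assumptions.

**(A1)** The errors are independent, with absolutely continuous densities $f_i$ whose Fisher informations are at most $\mathcal I<\infty$.

**(A2)** $X$ has full column rank.

**(A3)** For a given $\alpha\in(0,1/2)$, the number $M$ satisfies $\mathbb P[\|\tilde\beta\|>M]\le\alpha$. It is also at least $n$, $1/\alpha$, $\mathcal I$, $\|X\|_F$, $\Lambda$ and $\max_k\kappa_k/\min_k\kappa_k$, and at least $1/\delta$ if $\delta>0$.

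Assumption (A1) allows Gaussian, Laplace and Cauchy errors. Assumption (A3) only names the size of the problem. Since $G_n(\tilde\beta)\le G_n(\beta^0)$, we have $\|X(\tilde\beta-\beta^0)\|_1=O(\|\varepsilon\|_1)$. The pilot is thus of polynomial size in $n$ when $\|\beta^0\|$ and $\|(X^tX)^{-1}\|$ are, provided the errors have a bounded moment of some positive order.

Throughout, $C$ denotes a constant depending at most on $\gamma$, whose value may change from line to line.

## 3 Case $\gamma=0$

Here $d=1$ and $P(\beta)=\sum_j|\beta_j|$.

**Theorem 3.1.** *Let $N\ge1$ and $p=3N+2$. There are $n\le Cp^4$, a design with*
$$X^tX=nI_p,\qquad \max_i\|X_i\|^2\le n/p^2,$$
*a vector $\beta^0$ with $\|\beta^0\|\le p^C$, and $2^N$ tuning values in an interval $[\mu_0,2\mu_0]$, with the following property. Whenever $\max_i|\varepsilon_i|\le1$, for any minimizers at two different ones of these values, some coefficient is zero in one minimizer and at least $1$ in the other.*

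By scale equivariance, any error distribution can be accommodated. For standard Gaussian errors, multiply $\beta^0$ by $2\sqrt{\log n}$; the conclusion then holds with probability at least $1-2/n$.

The next result rules out more sophisticated ways of searching the path. The problem SIMULTANEOUS INCONGRUENCES asks, given integers $0\le a_i<b_i$, whether some integer $t$ satisfies $t\not\equiv a_i\pmod{b_i}$ for all $i$. It is NP-complete (Stockmeyer and Meyer, 1973; Garey and Johnson, 1979, problem AN2).

**Theorem 3.2.** *From an instance of this problem one can construct in polynomial time rational $X$, $\beta^0$ and $\mu_0$, and a set $\mathcal O$ of indices on which $\beta^0$ vanishes. They satisfy $\|n^{-1}X^tX-I_p\|\le2^{-p}$ and $\|\beta^0\|\le p^C$. Whenever $\max_i|\varepsilon_i|\le1$:*

*(i) if the instance has a solution, then for some $\mu\in[\mu_0,2\mu_0]$ every minimizer vanishes on $\mathcal O$;*

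*(ii) otherwise, for every $\mu\in[\mu_0,2\mu_0]$, every minimizer has a coefficient of size at least $1$ in $\mathcal O$.*

So it is NP-hard to decide whether some tuning value in the interval discards a given set of irrelevant variables. It is equally hard to approximate the minimum of the $1$-Lipschitz criterion $\max_{j\in\mathcal O}|\beta_j|$ to within $1/3$.

## 4 Case $\gamma>0$

Write $c_k=A_k\tilde\beta$ and $\|c\|^2=\sum_k\|c_k\|^2$. Normalize the penalized components as
$$v_k(s)=w_kA_k\hat\beta(s)/P(\tilde\beta).$$
Our main result concerns the adaptive estimators with no added randomness.

**Theorem 4.1.** *Assume (A1) and (A2). Take the group or the fused family, with $\gamma>0$ and $\delta=0$. Let $q=2$ if $d=1$ and $q=3$ otherwise. There is a random variable $K$ such that, almost surely,*
$$\sum_{k=1}^m\|v_k(s)-v_k(s')\|^q\le K|s-s'|\qquad\text{for all }s,s'\in\mathcal S,\tag{4.1}$$
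*and*
$$\mathbb E\left[\frac K{1+\|c\|}\right]\le C(1+\Theta)\Lambda,\qquad \Theta^2=\mathcal I\sum_k\|XT_k\|_F^2 .$$

No leverage, sparsity or minimal signal condition is needed. The tuning range enters only through its logarithm.

For the full family we perturb the weights. The choice $\delta=1/n$ multiplies them, uniformly in $k$, by $1+o_{\mathbb P}(1)$.

**Theorem 4.2.** *Assume (A2). Take any of the three families, with $\gamma\ge0$ and $\delta>0$. For every response with all $c_k\ne0$, (4.1) holds with $q=2$ and*
$$\mathbb E[K\mid Y]\le9\left(2+\delta^{-1}\sqrt{2\log(2m)}\right)\Lambda .$$
*Moreover, the curve $(v_k(s))_{k\le m}$, $s\in\mathcal S$, has length at most $\sqrt K$.*

**Corollary 4.1.** *In the setting of either theorem, assume (A1)–(A3). With probability at least $1-2\alpha$,*
$$\max_k\|A_k(\hat\beta(s)-\hat\beta(s'))\|\le M^C|s-s'|^{1/3}\qquad\text{for all }s,s'\in\mathcal S.$$

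Hence $(M^C/\epsilon)^3$ equally spaced levels approximate the penalized components of every point of the path within $\epsilon$. For the group and full families, these components determine $\beta$. Any Lipschitz criterion of them can thus be approximately minimized along the path by solving polynomially many convex programs.

This applies in particular to the Gaussian models of Section 3. On the same data, the path with fixed weights requires exponentially many grid points, and the adaptive path requires only polynomially many.

For ungrouped variables we can also count the models exactly.

**Theorem 4.3.** *Assume (A1)–(A3). Take the group or the full family, with $d=1$, $\gamma\ge0$ and $\delta>0$. With probability at least $1-2\alpha$, the numbers $0,\hat\beta_1(s),\dots,\hat\beta_p(s)$ take at most $M^C$ different orderings, ties included, as $s$ ranges over $\mathcal S$. In particular, the path has at most $M^C$ patterns of zeros and fusions.*

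**Remark 4.1.** Two cases are not settled here: Hölder continuity for the full family with $\delta=0$, and the exact count of models with $\delta=0$.

## 5 Proofs

### 5.1 Result proofs for the $\gamma=0$ case

The construction is a variant of the cube of Klee and Minty (1972). Encoding an NP-hard problem in a long path is an idea used by Disser and Skutella (2019).

A *program* is a finite recursion
$$\varphi_1(t)=t-H_1,\qquad \varphi_k(t)=|\varphi_{k-1}(t)|-H_k\quad(2\le k\le N),$$
on an interval $[0,T]$, with $0\le H_k\le2T$ and $|\varphi_k|\le2T$.

**Lemma 5.1.** *Consider finitely many programs on $[0,T]$. For each, introduce coefficients $x_k^+,x_k^-$ $(1\le k\le N)$ and $o_k$ $(0\le k\le N)$, where $N$ is its length. Add one further coefficient, and let $p$ be the total number. There are $X,\beta^0,\mu_0$, with the size bounds and orthonormality of Theorem 3.1, such that for $\max_i|\varepsilon_i|\le1$ and $\mu=\mu_0(1+t/T)$, every minimizer satisfies*
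$$\varphi_k(t)>0\ \Rightarrow\ x_k^+=0,\ x_k^-\ge1,\qquad\quad \varphi_k(t)<0\ \Rightarrow\ x_k^-=0,\ x_k^+\ge1 .$$

**Proof.** *The equations.* Let $\nu=500p$ and $L=3\nu$. Write $x_k=x_k^+-x_k^-$ and $x_{N+1}=0$. For each program consider
$$(E_k)\quad x_k^++x_k^-+o_k=2L\quad(1\le k\le N),\qquad (F_k)\quad o_k-x_{k+1}/3=L\quad(0\le k\le N).$$
Let $B$ be the matrix of all these equations. It acts on the vector $\beta'$ of the first $p-1$ coefficients. Its absolute row sums are at most $3$ and its absolute column sums at most $2$, so $\|B\|^2\le6$.

Suppose that $x_k^\pm\ge0$ and that the equations hold with errors at most $L/12$. Then
$$|x_k^++x_k^--L+x_{k+1}/3|\le L/6,$$
and backward induction gives
$$L/4\le x_k^++x_k^-\le7L/4,\qquad L/3\le o_k\le5L/3.\tag{5.1}$$
The same induction shows that a nonnegative solution exists for any such errors and any prescribed choice of a vanishing member in each pair $x_k^\pm$. Take $\beta^{0\prime}$ to be one of these solutions with zero errors.

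Set $h_1=-(T+H_1)/(3T)$ and $h_k=-H_k/(3^kT)$ for $k\ge2$. Let $g\in\mathbb R^{p-1}$ have entry $\pm h_k$ at $x_k^\pm$ and zero elsewhere. Then $\|g\|^2\le p$.

*The design.* Put $\eta=1/(10\nu)$. Form the following list of vectors of $\mathbb R^p$:

1. $\nu$ copies of $(4B_r/\nu,\,0)$ for each row $B_r$;
2. $\nu$ copies each of $(-2g/\nu,\,\eta)$ and $(-g/\nu,\,-2\eta)$;
3. the vectors $(u_j,\eta)$ and $(u_j,-\eta)$, for $1\le j<p$;
4. one vector $(0,\eta_0)$.

In the sum of $xx^t$ over this list, the cross terms with the last coordinate cancel. On the other coordinates, the first two types contribute at most $(96+5p)I/\nu\preceq I/4$. We can therefore choose the $u_j$ and $\eta_0\in[\eta,1/2]$ so that the sum equals $I_p/4$. The absolute values of the last coordinates sum to at most $4\nu\eta+1/2<1$.

Each vector $x$ supplies two observations, with covariates $x$ and $-x$. Their loss is
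$$\rho_\tau(\varepsilon-u)+\rho_\tau(\varepsilon'+u),\qquad u=x^t(\beta-\beta^0).$$
Its derivative in $u$ is $\operatorname{sign}(u)$ when $|u|>1$.

Let $n_0=O(p^2)$ be the number of these observations. Replicate the design $p^2$ times and multiply it by $\sqrt{2n_0}$. Then $X^tX=nI_p$ and $\|X_i\|^2\le n/p^2$. All the slopes are multiplied by $\mu_0=p^2\sqrt{2n_0}$, and the intervals on which they depend on the errors only shrink. We divide the objective by $\mu_0$, so that the tuning parameter becomes $\lambda=1+t/T$.

Finally, put $\beta^0_p=(2+Lp)/\eta$. Near any point with $\beta'\in[0,2L]^{p-1}$ and $\beta_p=0$, each vector $x$ of types 2–4 contributes the constant gradient $-\operatorname{sign}(x_p)x$. The sum of these gradients is $(g,g_p)$, with $|g_p|<1$.

The vectors of type 1 contribute $\sum_rW_r(B_r(\beta'-\beta^{0\prime}))$. Each $W_r$ is convex, with derivative $4\operatorname{sign}(u)$ for $|u|>L/12$.

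*The certificate.* Define $\sigma_0=\lambda$ and $\sigma_k=h_k+|\sigma_{k-1}|/3$. Then
$$\sigma_k=\varphi_k(t)/(3^kT)\in(-1,1)\qquad(k\ge1).$$
Give equation $(E_k)$ the multiplier $|\sigma_k|-\lambda$, and equation $(F_k)$ the multiplier $-|\sigma_k|$. Call the resulting vector $y$. Direct substitution shows that $-(g+B^ty)$ has the entries
$$\lambda\ \text{ at }o_k,\qquad \lambda-|\sigma_k|\mp\sigma_k\in(-\lambda,\lambda]\ \text{ at }x_k^\pm .\tag{5.2}$$

Since $|y_r|\le2<4$, we have $y_r\in\partial W_r(e_r)$ for some $e_r$, and every such $e_r$ satisfies $|e_r|\le L/12$. Solve the equations with errors $e_r$, taking $x_k^+=0$ if $\sigma_k\ge0$ and $x_k^-=0$ otherwise. Set $\beta_p=0$. By (5.2), this point satisfies the optimality conditions.

At any other minimizer, each convex summand has the same subgradient, because the corresponding subgradient inequalities sum to an equality. So every minimizer has $\beta'\ge0$, satisfies (5.1), and vanishes wherever the entry in (5.2) is less than $\lambda$. Since $L/4\ge1$, the lemma follows. ∎

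**Proof of Theorem 3.1.** Use one program, with $T=2^{N+1}$ and $H_k=2^{N+1-k}$. For an odd integer $t\in[0,T]$, all the $\varphi_k(t)$ are odd and $\varphi_N(t)=\pm1$. Their signs determine $t$ by backward recursion. The $2^N$ odd integers therefore give distinct sign vectors, and Lemma 5.1 applies. ∎

**Proof of Theorem 3.2.** Let $T=\prod_ib_i$. For a pair $(a,b)$, let $j$ be the smallest integer with $2^jb\ge2T$. Use the successive thresholds
$$a+b/2,\quad2^{j-1}b,\quad\dots,\quad2b,\quad b,\quad b/2,\quad\vartheta .$$
Until the threshold $b/2$ is used, the value is congruent to $\pm(t-a-b/2)$ modulo $b$, and the bound on its modulus is halved at each step. After that threshold, its modulus is $\operatorname{dist}(t,a+b\mathbb Z)$. The last value of the program is therefore $\operatorname{dist}(t,a+b\mathbb Z)-\vartheta$.

For each $(a_i,b_i)$, take $\vartheta=1/2$ and put the last coefficient $x^+$ in $\mathcal O$. Add a program with $(a,b)=(0,1)$ and $\vartheta=1/4$, and put its last coefficient $x^-$ in $\mathcal O$. Choose $\beta^{0\prime}$ to vanish on $\mathcal O$.

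If the instance has a solution, it has one in $[0,T]$, and Lemma 5.1 gives (i). Otherwise, every real $t$ either has distance greater than $1/4$ from $\mathbb Z$, or lies within $1/4$ of some $a_i+b_i\mathbb Z$. This gives (ii).

The only irrational quantities are the $u_j$, $\eta_0$ and the common scale factor. The certificate does not depend on their exact values. They can be rounded to polynomially many bits, with $\mu_0$ defined from the rounded factor. ∎

### 5.2 Result proofs for the $\gamma>0$ case

Write $b=\tilde\beta$ and $H(\theta)=G_n(b+\theta)$. The convex function $H$ is minimal at $0$ and depends only on the pilot residuals $e=Y-Xb$.

Let $Y^\perp$ be the projection of $Y$ on the orthogonal complement of the columns of $X$. If $Y=Y^\perp+Xu$, equivariance gives $b=\tilde\beta(Y^\perp)+u$. Thus $e$ and $H$ are functions of $Y^\perp$. Under (A1), the conditional density of $b$ given $Y^\perp$ is proportional to
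$$F(b)=\prod_if_i\big(e_i+X_i^t(b-\beta^0)\big).\tag{5.3}$$
In particular, all $c_k$ are almost surely nonzero. Moreover $\nabla\log F=X^tS$, where the scores $S_i=(f_i'/f_i)(\varepsilon_i)$ are independent and centred, with variances at most $\mathcal I$.

**A smooth approximation.** For $\eta>0$, take the Moreau envelope of $H$ with parameter $\eta$. Its gradient is $\eta^{-1}$-Lipschitz and vanishes at $0$. Convolve it with a smooth probability kernel supported in the ball of radius $\eta^2$. Then subtract the linear part at $0$, whose slope is at most $\eta$. This gives smooth convex functions $H_\eta$, minimal at $0$, which converge to $H$ locally uniformly.

Put $a_k=\mu w_k$ and
$$z_k(\theta)=\big(\|A_k\theta+c_k\|^2+\eta^2\|c_k\|^2\big)^{1/2}.$$
For $\epsilon>0$, let $\theta$ minimize $H_\eta(\theta)+\epsilon\|\theta\|^2+\sum_ka_kz_k(\theta)$. By the implicit function theorem, it is a smooth function of the $a_k>0$ and the $c_k\neq0$. At this point define
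$$g_k=\frac{A_k\theta+c_k}{z_k},\qquad M_k=\frac{I-g_kg_k^t}{z_k},\qquad R=\Big(\nabla^2H_\eta+2\epsilon I+\sum_ka_kA_k^tM_kA_k\Big)^{-1}.$$
With $\Pi=\sum_kw_kz_k(0)$, let
$$\pi_k=\frac{w_kz_k(0)}\Pi,\qquad\zeta_k=\frac{w_kz_k(\theta)}\Pi,\qquad D_k=\frac{a_k^2\,g_k^tA_kRA_k^tg_k}{\mu\Pi}\ge0 .$$
Then $\sum_k\pi_k=1$. Comparing the objective with its value at $\theta=0$ gives $\sum_k\zeta_k\le1$.

The quantity $D_k$ measures the response of the $k$th component to its own weight. The next, deterministic, lemma shows that these responses control the whole path.

**Lemma 5.2.** *For $q\in\{2,3\}$, inequality (4.1) holds with*
$$K=9\liminf_{\epsilon\to0}\,\liminf_{\eta\to0}\int_{\mu_-}^{\mu_+}\Big(1+\sum_k\zeta_k^{q-2}D_k\Big)\frac{d\mu}\mu,$$
*the limits being taken along fixed sequences. For $q=2$, the curve $(v_k(s))_k$ has length at most $\sqrt K$.*

**Proof.** In the smooth problem, put $v_k=w_k(A_k\theta+c_k)/\Pi$ and $s=\sum_k\zeta_k$. A dot denotes differentiation in $\log\mu$. With $u=\sum_ka_kA_k^tg_k$, stationarity gives
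$$\dot\theta=-Ru,\qquad E:=-\dot s=\frac{u^tRu}{\mu\Pi}.$$
By the Cauchy–Schwarz inequality for $R$, we have $\dot\zeta_k^2\le D_kE$. The numbers
$$E_k=\frac{a_k(A_k\dot\theta)^tM_k(A_k\dot\theta)}{\mu\Pi}$$
have sum at most $\dot\theta^tR^{-1}\dot\theta/(\mu\Pi)=E$. Since $I=g_kg_k^t+z_kM_k$,
$$\|\dot v_k\|^2=\dot\zeta_k^2+\zeta_kE_k\le D_kE+E_k.\tag{5.4}$$

Let $\varrho=q/2-1$ and $\Psi(v)=\|v\|^{\varrho}v$. The derivative of $\Psi$ has norm at most $\frac32\|v\|^\varrho$. Also,
$$(\Psi(v)-\Psi(v'))^t(v-v')\ge\tfrac12(\|v\|^\varrho+\|v'\|^\varrho)\|v-v'\|^2,$$
so $\|v-v'\|^q\le4\|\Psi(v)-\Psi(v')\|^2$. As $\|v_k\|\le\zeta_k\le1$, inequality (5.4) gives
$$\sum_k\Big\|\frac{d\,\Psi(v_k)}{d\log\mu}\Big\|^2\le\frac94\,E\,\Big(1+\sum_k\zeta_k^{q-2}D_k\Big).$$
Integrate the square root between two tuning values. Apply the Cauchy–Schwarz inequality, using $\int E\,d\log\mu=|s-s'|$. This proves both assertions for the smooth problem.

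As $\eta\to0$, the point $b+\theta$ converges to the unique minimizer of $Q_\mu+\epsilon\|\cdot-b\|^2$, and the inequalities pass to the limit.

Now fix $s\in\mathcal S$. For small $\epsilon$, the levels of these minimizers at $\mu_-$ and $\mu_+$ lie on opposite sides of $s$. By continuity in $\mu$, some intermediate minimizer has level $s$. It minimizes $G_n+\epsilon\|\cdot-b\|^2$ on $\{P\le sP(b)\}$, so it converges to $\hat\beta(s)$ as $\epsilon\to0$. This proves (4.1). Applying the same argument to finite partitions of $\mathcal S$ gives the length bound. ∎

**Proof of Theorem 4.1.** We dilate one component of the pilot while keeping $H$ fixed:
$$b\longmapsto b+(e^\sigma-1)T_kc_k.$$
This multiplies $c_k$ by $e^\sigma$ and $w_k$ by $e^{-\gamma\sigma}$, and leaves the other $c_l$ and $w_l$ unchanged. Write $\partial_k$ for the derivative in $\sigma$ at $0$.

*Step 1.* We prove the pointwise inequality
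$$\gamma\,\zeta_k^{q-2}D_k\le\partial_k(\zeta_k^{q-1})+C(\zeta_k+\pi_k).\tag{5.5}$$

Put $x=A_k\theta$. The vector $g_k$ is homogeneous of degree zero in $(x,c_k)$. Its derivative in $\sigma$ at fixed $\theta$ is therefore $-M_kx$. Differentiating the stationarity equation gives
$$\partial_k\theta=a_kRA_k^t(\gamma g_k+M_kx).$$
At fixed $\theta$, the derivative of $z_k$ has modulus at most $z_k(0)$. Furthermore,
$$\partial_k\log(w_k/\Pi)=-\gamma-(1-\gamma)\pi_k\ge-(\gamma+1).$$
The chain rule now gives
$$\gamma D_k\le\partial_k\zeta_k+(\gamma+1)\zeta_k+\pi_k+|U_k|,\qquad U_k=\frac{a_k^2\,g_k^tA_kRA_k^tM_kx}{\mu\Pi}.\tag{5.6}$$

The term $U_k$ comes from moving the kink of the penalty. To bound it, note that $R^{-1}\succeq a_kA_k^tM_kA_k$ implies
$$a_kM_k^{1/2}A_kRA_k^tM_k^{1/2}\preceq I.\tag{5.7}$$
If $d=1$, it follows that $|U_k|\le w_k|x|/\Pi\le\zeta_k+\pi_k$, which proves (5.5).

For general $d$, consider the vectors $(x,0)$ and $(c_k,\eta\|c_k\|)$ in $\mathbb R^{d+1}$. Their projections on the orthogonal complement of their sum are opposite. The first projection has squared norm $z_kx^tM_kx$, and the second has norm at most $z_k(0)$. Hence $x^tM_kx\le z_k(0)^2/z_k$. The Cauchy–Schwarz inequality and (5.7) give
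$$|U_k|\le\sqrt{D_k}\,\frac{\pi_k}{\sqrt{\zeta_k}}\le\frac\gamma2D_k+\frac{\pi_k^2}{2\gamma\zeta_k}.$$
Substituting in (5.6) and multiplying by $2\zeta_k$ proves (5.5) with $q=3$.

*Step 2.* Let $\omega=(1+\|c\|)^{-1}$. Write $b=b'+T_kc_k$ with $b'\in\ker A_k$. Condition on $Y^\perp$, on $b'$ and on the direction of $c_k$. By (5.3), the variable $\log\|c_k\|$ has density proportional to $\|c_k\|^dF$. Its logarithmic derivative is $d+c_k^tT_k^tX^tS$.

Since $\omega\|c_k\|\le1$ and $-1\le\partial_k\log\omega\le0$, the product of this density with $\omega$ is integrable together with its derivative, for almost every conditioning. The function $\zeta_k^{q-1}$ is bounded, and by (5.5) its derivative is bounded below. We may therefore integrate by parts without boundary terms:
$$\mathbb E\big[\omega\,\partial_k(\zeta_k^{q-1})\big]=-\mathbb E\big[\omega\,\zeta_k^{q-1}\big(d+\partial_k\log\omega+c_k^tT_k^tX^tS\big)\big]\le\mathbb E\big[\zeta_k\|T_k^tX^tS\|\big].$$
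The sum over $k$ is at most $\mathbb E\max_k\|T_k^tX^tS\|\le\Theta$. By (5.5),
$$\mathbb E\Big[\omega\sum_k\zeta_k^{q-2}D_k\Big]\le C(1+\Theta),$$
uniformly in $\mu$, $\epsilon$ and $\eta$. Lemma 5.2, Tonelli's theorem and Fatou's lemma complete the proof. ∎

**Proof of Theorem 4.2.** Fix $Y$, and now let $\partial_k$ denote differentiation in $\log w_k$ alone. Then
$$\partial_k\theta=-a_kRA_k^tg_k,\qquad\partial_k\zeta_k=\zeta_k(1-\pi_k)-D_k.$$
Gaussian integration by parts gives
$$\mathbb E\Big[\sum_kD_k\,\Big|\,Y\Big]\le1+\delta^{-1}\,\mathbb E\Big[\sum_k|\xi_k|\zeta_k\,\Big|\,Y\Big]\le1+\delta^{-1}\sqrt{2\log(2m)}.$$
Apply Lemma 5.2 with $q=2$, and then Fatou's lemma. ∎

**Proof of Corollary 4.1.** The first coordinate of $c_k$ changes at unit rate when a suitable coordinate of $b$ is shifted. By (5.3), its density has total variation, and hence supremum, at most $\sqrt{\mathcal I}\,\|X\|_F$. Since $m\le2n$, there is a constant $C_0$ such that
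$$\mathbb P\big[\min_k\|c_k\|<M^{-C_0}\big]\le\alpha/3.\tag{5.8}$$
Outside two further events, each of probability at most $\alpha/3$, we have $e^{\max_k|\xi_k|}\le M^C$ and $K\le M^C(1+\|c\|)$. If also $\|b\|\le M$, then $K$ and $\max_kP(b)/w_k$ are both at most $M^C$. Substitution in (4.1) gives the claim. ∎

**Proof of Theorem 4.3.** For a nonempty set $J\subset\{1,\dots,p\}$, define
$$\Delta_J(\beta)=\min_{j\in J}\beta_j-\max\big(\{0\}\cup\{\beta_j:j\notin J\}\big).$$
The ordering of $0,\beta_1,\dots,\beta_p$ is determined by which of the gaps $\Delta_J(\beta)$ and $\Delta_J(-\beta)$ are positive. We treat the first kind; the second is symmetric.

Let $n_J(u)$ be the number of $s\in\mathcal S$ with $\Delta_J(\hat\beta(s))=u$. By Banach's indicatrix formula, $V_J=\int_0^\infty n_J(u)\,du$ is the total variation of the positive part of this gap along the path. Each gap is $2$-Lipschitz, and at most $p$ gaps are positive at any point. Parametrizing the path by arc length and using Theorem 4.2, we get
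$$\sum_JV_J\le2p\sqrt K\,\max_kP(b)/w_k.\tag{5.9}$$

Now hold $H$ and the weights fixed, and replace $b$ by $b+h1_J$, with $h>0$. Near a point $\beta$ with $\Delta_J(\beta)>0$, translation by $h1_J$ changes $P$ only by a constant. Conditions (a) and (b) of Section 2 are local, by convexity. Thus $\beta$ lies on the old path if and only if $\beta+h1_J$ lies on the new one. Consequently
$$n_J(u;b)=n_J(u+h;b+h1_J),\qquad u,h>0.\tag{5.10}$$

Given $Y^\perp$, let $\Phi(b,\ell)$ be the joint density of $b$ and $\ell=(\log w_k)_k$. It is proportional to
$$F(b)\prod_ke^{-\xi_k^2/2},\qquad \xi_k=(\ell_k-\log\kappa_k+\gamma\log|c_k|)/\delta.$$
Choose a cutoff $\chi(b)\in[0,1]$ with Lipschitz constant at most $M^C$, such that:

- $\chi=1$ when $\|b\|\le M$ and $\min_k|c_k|\ge M^{-C_0}$;
- $\chi=0$ when $\|b\|\ge2M$ or $\min_k|c_k|\le M^{-C_0}/2$.

The derivative $\partial_J$ in the direction $1_J$, at fixed $\ell$, then satisfies
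$$|\partial_J(\chi\Phi)|\le M^C\big(1+\|X^tS\|+\max_k|\xi_k|\big)\,\Phi\,1_{\operatorname{supp}\chi}.\tag{5.11}$$
Since $\chi$ has compact support,
$$(\chi\Phi)(b,\ell)\le\int_0^\infty|\partial_J(\chi\Phi)|(b+h1_J,\ell)\,dh.$$
Multiply by $n_J(u;b)$, integrate, and use (5.10). This gives
$$\mathbb E[\chi\,n_J(u)\mid Y^\perp]\le\iint V_J\,|\partial_J(\chi\Phi)|\,db\,d\ell.$$

On the support of $\chi$ we have $\max_kP(b)/w_k\le M^Ce^{2\max_k|\xi_k|}$. Sum over $J$, and use (5.9), (5.11), the Cauchy–Schwarz inequality and $\mathbb EK\le M^C$. We obtain
$$\mathbb E\Big[\chi\sum_Jn_J(u)\Big]\le M^C\qquad\text{for every }u>0.$$

Let $N$ be the total number of maximal intervals of $\mathcal S$, other than $\mathcal S$ itself, on which a gap of either kind is positive. Each has an endpoint in $\mathcal S$ at which the gap vanishes, so the gap takes every sufficiently small positive value on it. Fatou's lemma, as $u\downarrow0$, gives $\mathbb E[\chi N]\le M^C$.

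There are at most $4N+1$ orderings along the path. By (A3) and (5.8), $\mathbb P[\chi\ne1]\le4\alpha/3$. Markov's inequality completes the proof. ∎
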